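\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{A Limit Law and Sharp Scaling for the Stationary Distribution of Triplet-Based Plateau Search in Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plateau search tunes the number of trees in a Random Forest by comparing out-of-bag scores at three nested ensemble sizes against a tolerance $\eps$. Dukhovny and Lange (2026) proved that an auxiliary chain, with Gaussian score gaps and independent tests, has a unique stationary distribution, and approximated its center and spread by multiples of $\eps^{-2}$.

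This paper treats the chain generated by the forest itself. It has at most one stationary distribution for every score, and exactly one whenever the score has a nonzero limit. For smooth nondegenerate scores, this distribution lies within $O(\eps)$ of an explicit log-periodic law in total variation. The rate is optimal, every moment is determined with relative error $O(\eps)$, and the number of trials needed to reach stationarity is determined up to an additive constant.

The range of the $\eps^{-2}$ law is also identified. For squared error, the stationary mean has order $v\eps^{-2}+\eps^{-1}$, where $v$ is the algorithmic variance constant, uniformly in the sample size and the tree algorithm. For accuracy, a necessary and sufficient condition for stationarity is obtained, and it can fail at every scale factor.
\end{abstract}

\section{Introduction}

Consider a Random Forest \citep{Breiman} trained on a fixed data set of $n$ observations. Its out-of-bag (OOB) score $S_T$ is random, because the trees are. The fluctuations shrink as the number of trees $T$ grows, while the cost grows linearly. Since there is usually no interior optimum, $T$ has to be chosen by a notion of sufficiency.

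The plateau search of \citet{Porvatov} makes this choice during hyperparameter optimization (HPO). Fix a scale factor $q=\mathrm{sf}>1$. A trial with central size $B$ grows one forest and scores it at $L\approx B/q$, $B$, and $R\approx qB$ trees. The left and right tests pass when, respectively,
\begin{equation}\label{eq:tests}
|S_B-S_L|\le\eps|S_B|,\qquad |S_R-S_B|\le\eps|S_B|.
\end{equation}
Depending on the outcomes, the next trial is centered at $L$, $B$, or $R$. The central size $B_t$ at trial $t$ therefore performs a random walk on a geometric grid.

\citet{DL} modeled this walk as a birth--death chain. They assumed a power law for the mean score, a $1/T$ law for its covariances, Gaussian score gaps, and independence of the two tests. Their main theorem gives existence and uniqueness of a stationary distribution for the resulting auxiliary chain. A zero-drift equation and a Fokker--Planck approximation then give a center $B_*$ and a spread $\sigma_{B,*}$, both proportional to $\eps^{-2}$. These last steps come without error bounds. It was thus left open whether the actual search is close to the auxiliary chain, whether $B_*$ and $\sigma_{B,*}$ are its mean and standard deviation, and for which data and scores the exponent $-2$ is correct.

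These questions are answered here in three stages. The score is first written as a function of an average of independent tree outputs, so that the joint law of the two tests can be derived instead of assumed. Errors in the transition probabilities are then transferred to the stationary distribution. Finally, the two mechanisms that break the Gaussian model, finite-ensemble bias and tied votes, are analyzed separately.

Four results are obtained. First, the existence and uniqueness theorem is proved for the actual chain, assuming only that the score has a nonzero limit (Theorem~\ref{thm:exist}). Second, for smooth nondegenerate scores the whole stationary distribution is determined up to an optimal error $O(\eps)$, together with all its moments and the mixing time (Theorem~\ref{thm:main}). This is the central result. It implies that the stationary mean exceeds $B_*$ by a factor that stays away from one. Third, for squared error it is shown that
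\[
\E_\pi B\asymp v\eps^{-2}+\eps^{-1},
\]
with constants independent of $n$ and of the tree algorithm (Theorem~\ref{thm:mse}). Here $\pi$ is the stationary distribution and $v$ is the leading constant in the variance of $S_T$. The Gaussian model is accurate when $\eps\ll v$ and has the wrong order when $\eps\gg v$. Fourth, for scores based on predicted labels, existence and finiteness of moments are characterized exactly (Theorem~\ref{thm:label}).

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:process} defines the chain and estimates its transition probabilities. Section~\ref{sec:stationary} states the stationary results, and Section~\ref{sec:discussion} considers their consequences and limitations. All proofs are collected in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

\subsection{Finite-Ensemble Fluctuations}

\citet{Scornet} proved a central limit theorem for forest predictions as $T\to\infty$ with the data fixed. \citet{Lopes} studied the algorithmic variance of the classification error. \citet{LWL} treated squared error as a smooth functional of an average of trees; that viewpoint is adopted here, and $v$ is the OOB counterpart of their variance parameter. \citet{PB} showed that expected squared error decreases with $T$, whereas the expected error rate need not. \citet{Porvatov} derived the variance of the right score gap under a covariance model, and noted that classification scores impose a quantization scale on $\eps$. These results concern ensembles of prescribed size.

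\subsection{Birth--Death Chains and Staircase Procedures}

Plateau search resembles the up-and-down designs of \citet{DM}, whose stationary distributions are studied by \citet{Oron}. A gap between the stationary mean and the zero of the drift is also familiar in constant-step stochastic approximation \citep{DDB}. Abrupt convergence of birth--death chains is analyzed through hitting times by \citet{BBF} and \citet{DLP}. The mixing argument below follows that approach, using a discrete Hardy inequality \citep[cf.][]{Miclo} and the classical passage-time formula \citep[see][]{Fill}.

\subsection{Position of the Present Work}

The closest work is \citet{DL}. The birth--death formulation, the modified update rule, the product formula with its ratio test, and the Gaussian transition functions \eqref{eq:P} are theirs. What is added is a proof of when, and how accurately, that model describes a forest, and a description of what happens otherwise. Two outside tools are used: the Berry--Esseen bound of \citet{SZ} and the anti-concentration inequality of \citet{CW}. Combining the latter with Lindeberg replacement is an idea of \citet{MOO}.

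\section{Plateau Search as an Exact Markov Chain}\label{sec:process}

\subsection{Forest Model and Plateau Updates}

The data and all hyperparameters other than $T$ are fixed. Let $I_{ik}$ indicate that observation $i$ is out of bag for tree $k$. Let $f_{ik}$ be the prediction of that tree for that observation, either a number or a vector of class votes. The vectors
\[
W_k=(I_{ik},\,I_{ik}f_{ik})_{i\le n}
\]
are independent and identically distributed. They take finitely many values, since a leaf prediction is determined by a multiset of at most $n$ observations. Each OOB prediction is a ratio of coordinates of $\bar W_T=T^{-1}\sum_{k\le T}W_k$, so
\[
S_T=\psi(\bar W_T)
\]
for some function $\psi$. This function includes a fixed convention for observations that have not yet been out of bag. Unless stated otherwise, only these properties are used. Write $\mu=\E W_1$ and $Z_k=W_k-\mu$.

The \emph{grid} consists of integers $1\le T_{-1}<T_0<T_1<\cdots$ with $|T_j-T_0q^j|\le1$. At level $j\ge0$, a fresh forest is grown and \eqref{eq:tests} is applied with $(L,B,R)=(T_{j-1},T_j,T_{j+1})$. Under the \emph{modified rule}, the level decreases by one if both tests pass, increases by one if both fail, and otherwise stays. The \emph{original rule} also increases the level when only the right test fails. A decrease from level $0$ is suppressed.

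The levels $J_t$, with $J_0=0$, form a Markov chain, called the \emph{plateau chain}, and $B_t=T_{J_t}$. Its exact transition probabilities are denoted by $p_j^-$, $p_j^0$, and $p_j^+$. Statements apply to both rules unless one is named.

\subsection{Smooth Scores and Joint Pass Probabilities}

Put $S_\infty=\psi(\mu)$. The score is called \emph{$K$-smooth} if $1/K\le|S_\infty|\le K$ and there are a Euclidean norm and a linear form $\ell$ such that $\|Z_k\|\le K$, $|\ell(z)|\le K\|z\|$, and
\[
|S_T-S_\infty-\ell(\bar Z_T)|\le K\|\bar Z_T\|^2
\qquad\text{whenever }\|\bar Z_T\|\le1/K.
\]
This holds for some $K$ if $\psi$ is twice continuously differentiable near $\mu$ and $S_\infty\ne0$. Mean squared error, its square root, $R^2$, and the Brier score are examples, provided their limit is nonzero. Let $v=\E\,\ell(Z_1)^2$. When $v>0$, define
\[
\kappa=\frac{v(1-q^{-1})}{S_\infty^2},\qquad
\theta=\frac{\eps^2T_0}{\kappa},\qquad
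x_j=\theta q^j .
\]
With $\Phi$ the standard normal distribution function, let $F(x)=2\Phi(\sqrt x)-1$ and
\begin{equation}\label{eq:P}
P^-(x)=F(x/q)F(x),\qquad
P^+(x)=\begin{cases}1-F(x)&\text{(original)},\\ (1-F(x/q))(1-F(x))&\text{(modified)}.\end{cases}
\end{equation}
The function $P^+$ decreases, $P^-$ increases, both are positive, and
\begin{equation}\label{eq:Ptails}
1-P^+(x)\le2\sqrt x,\qquad 1-P^-(x)\le 2q/x .
\end{equation}

\begin{restatable}[Transition probabilities]{proposition}{transprop}\label{prop:trans}
For a $K$-smooth score with $v>0$, all $j\ge0$, and all $\eps>0$,
\[
|p_j^\pm-P^\pm(x_j)|\le \frac{C}{\sqrt{vT_j}},
\]
where $C$ depends only on $K$ and the grid.
\end{restatable}

In particular, the two tests become independent although both involve $S_B$. The reason is that successive increments of a running average are uncorrelated.

\section{Stationary Distribution and Scaling Laws}\label{sec:stationary}

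\subsection{Existence and Uniqueness for the Exact Chain}

\begin{restatable}[Existence and uniqueness]{theorem}{existthm}\label{thm:exist}
For every score and every $\eps>0$, the plateau chain has at most one stationary distribution $\pi$. It exists if and only if the weights $\prod_{k<j}p_k^+/p_{k+1}^-$, $j\ge0$, are summable. In that case $\pi$ is proportional to these weights and the law of $J_t$ converges to $\pi$. If $S_T$ converges in probability to a nonzero constant, then $\pi$ exists and $\E_\pi B^r<\infty$ for all real $r$.
\end{restatable}

The mean and variance assumptions of \citet{DL} imply the last hypothesis, by Chebyshev's inequality. Corollary~\ref{cor:ties} shows that this hypothesis cannot simply be omitted.

\subsection{Limit Law for Small Tolerances}

Define, for $x>0$, $j\in\mathbb Z$, and real $r$,
\[
w(x)=\prod_{k\ge1}P^+(xq^{-k})\,P^-(xq^k),\qquad
\Pi_j(\theta)=\frac{w(x_j)}{\sum_{i\in\mathbb Z}w(x_i)},\qquad
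M_r(\theta)=\sum_{j\in\mathbb Z}x_j^r\,\Pi_j(\theta).
\]
By \eqref{eq:Ptails}, the product converges locally uniformly to a positive function. The ratio $w(qx)/w(x)=P^+(x)/P^-(qx)$ tends to $\infty$ as $x\to0$ and to $0$ as $x\to\infty$, so the series also converge locally uniformly. The same identity shows that $\Pi(\theta)$ is stationary for the \emph{Gaussian chain} on $\mathbb Z$ with transition probabilities $P^\pm(x_j)$. Each $M_r$ is continuous, satisfies $M_r(q\theta)=M_r(\theta)$, and as a function depends only on $q$ and the rule.

Call level $j$ a \emph{trap} if $p_j^+=0$ for all $\eps>0$. A trap keeps $B_t$ bounded at every tolerance, so traps must be excluded in any growth law. By Proposition~\ref{prop:trans}, they can occur only at finitely many low levels, and they disappear if the grid is started high enough. Set $\pi_j=0$ for $j<0$.

\begin{restatable}[Stationary limit law]{theorem}{mainthm}\label{thm:main}
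Fix a forest with a $K$-smooth score, $v>0$, and a grid without traps. The following hold for all sufficiently small $\eps$, with constants independent of $\eps$.
\begin{enumerate}
\item[(a)] For every real $r$,
\[
\sum_{j\in\mathbb Z}x_j^r\,|\pi_j-\Pi_j(\theta)|\le C_r\eps,
\qquad
\E_\pi B^r=\Bigl(\frac{\kappa}{\eps^2}\Bigr)^r\bigl(M_r(\theta)+O(\eps)\bigr).
\]
\item[(b)] Let $m=\lceil\log_q(1/\theta)\rceil$, and let $\mathrm{TV}(t)$ be the total variation distance between the law of $J_t$ and $\pi$. Then
\[
\mathrm{TV}(m+k)\le Ce^{-ck}\quad(k\ge0),\qquad
\mathrm{TV}(m-k)\ge1-Ce^{-ck}\quad(0\le k\le m).
\]
\end{enumerate}
Under these hypotheses, the bound $C_0\eps$ on $\sum_j|\pi_j-\Pi_j(\theta)|$ cannot in general be replaced by $o(\eps)$.
\end{restatable}

The functions $M_1$ and $M_2-M_1^2$ are positive, continuous, and periodic in $\log\theta$. Hence the stationary mean and standard deviation are both of exact order $\eps^{-2}$, with leading coefficients $\kappa M_1$ and $\kappa(M_2-M_1^2)^{1/2}$. The law of $\eps^2B$ has no single limit: its limit points are supported on the different lattices $\kappa\theta q^{\mathbb Z}$, $1\le\theta<q$.

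\subsection{Stationary Mean Versus Equilibrium Level}

Let $x_*$ be the root of $P^+=P^-$, and set
\[
h=\log q,\qquad a(u)=(P^+-P^-)(x_*e^u),\qquad b(u)=(P^++P^-)(x_*e^u),\qquad \tau^2=\frac{h\,b(0)}{2|a'(0)|}.
\]
In this notation, the approximations of \citet{DL} are $B_*=\kappa x_*\eps^{-2}$ and $\sigma_{B,*}=\tau B_*$.

\begin{restatable}[Accuracy of the equilibrium constants]{proposition}{constprop}\label{prop:const}
For every $q>1$, $\min_\theta M_1(\theta)>x_*$. As $q\downarrow1$, uniformly in $\theta$,
\[
\frac{M_1}{x_*}=1+\frac{\tau^2}{2}\Bigl(1-\frac{a''(0)}{a'(0)}\Bigr)+O(h^2),
\qquad
\frac{\sqrt{M_2-M_1^2}}{\tau x_*}=1+O(h).
\]
\end{restatable}

Thus $\liminf_{\eps\downarrow0}\E_\pi B/B_*>1$ at every fixed scale factor, while both earlier constants become exact in the fine-grid limit. To first order in $h$, the relative excess of the mean is about $0.24h$ for the original rule and $0.21h$ for the modified rule.

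\subsection{Scaling Uniformly over Data Sets}

Theorem~\ref{thm:main} lets $\eps\downarrow0$ on one data set. In applications $\eps$ is fixed and $v$ may be very small, so a uniform statement is needed.

Let $S_T$ be the OOB mean squared error. Suppose that the responses $y_i$, the tree predictions, and the default prediction lie in $[0,1]$; this includes the binary Brier score. Suppose also that $\Prob(I_{ik}=1)=\rho\ge1/4$, as for the ordinary bootstrap with $n\ge2$. Put
\[
\bar f_i=\E[f_{i1}\mid I_{i1}=1],\qquad d_i=\bar f_i-y_i,\qquad e_{ik}=I_{ik}(f_{ik}-\bar f_i)/\rho .
\]
The limiting score, the variance constant, and the bias constant are
\[
S_\infty=\frac1n\sum_i d_i^2,\qquad
v=\Var\Bigl(\frac2n\sum_i d_ie_{i1}\Bigr),\qquad
\beta=\frac1n\sum_i\E e_{i1}^2 .
\]
The constant $\beta$ measures the disagreement between trees, and $\E S_T=S_\infty+\beta/T+O(T^{-3/2})$ by \eqref{eq:expand} below.

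\begin{restatable}[Uniform two-term scaling]{theorem}{msethm}\label{thm:mse}
For $s>0$ and $q>1$ there is $T_{\min}$ with the following property. Fix a grid with $T_0\ge T_{\min}$. For every squared-error problem as above with $S_\infty\ge s$ and $\beta\ge s$, and every $\eps\le\eps_0$:
\begin{enumerate}
\item[(a)] with $B_\circ=v\eps^{-2}+\eps^{-1}$, one has $C_r^{-1}B_\circ^r\le\E_\pi B^r\le C_rB_\circ^r$ for all real $r$;
\item[(b)] if $v>0$, then $\sum_{j\in\mathbb Z}|\pi_j-\Pi_j(\theta)|\le C\eps/v$.
\end{enumerate}
The constants $\eps_0$ and $C$ depend only on $s$ and the grid, and $C_r$ also on $r$.
\end{restatable}

Part (b) validates the Gaussian model when $\eps/v\to0$. When $\eps/v\to\infty$, part (a) places $B$ at scale $\eps^{-1}$, far above the scale $v\eps^{-2}$ of $\Pi$. The total variation distance then tends to one.

The second regime occurs for ordinary trees. Take one feature with values $1,\dots,n$, responses alternating between $0$ and $1$, and fully grown trees with midpoint splits. Each tree predicts the response of a nearest in-bag point. An interior OOB point receives each of the two predictions with probability bounded below, so $S_\infty$ and $\beta$ are bounded below. Redrawing one bootstrap index changes $e_{i1}$ only within two gaps between in-bag points, and the lengths of these gaps have geometric tails. The Efron--Stein inequality gives $v=O(1/n)$. Hence $\E_\pi B\asymp\eps^{-1}$ for $1/n\le\eps\le\eps_0$, and $B_*$ is too small by a factor of order at least $n\eps$.

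\subsection{Scores Based on Predicted Labels}

Predicted labels depend on the signs of differences between vote totals. Accuracy, balanced accuracy, and the $F_1$ score are therefore \emph{label scores}: $\psi(w)$ is a function of the signs of finitely many linear forms $g_1(w),g_2(w),\dots$. Call $g_i$ \emph{tied} if $g_i(\mu)=0$.

Let $Y(t)$ be a centered Brownian motion with the covariance of $W_1$. Define $S^*(t)$ by evaluating the score with the sign of $g_i(Y(t))$ for tied forms and the sign of $g_i(\mu)$ for the others. Let $p_\infty^\pm$ be the shift probabilities when \eqref{eq:tests} is applied to $S^*(1/q)$, $S^*(1)$, and $S^*(q)$.

\begin{restatable}[Stationarity criterion for label scores]{theorem}{labelthm}\label{thm:label}
For a label score, the plateau chain is the same for all sufficiently small $\eps$. For every $\eps>0$, one has $p_\infty^->0$ and $p_j^\pm=p_\infty^\pm+O(T_j^{-1/2})$. If some $p_j^+$ vanishes, then $\pi$ exists and has finite support. Otherwise, with $\varrho=p_\infty^+/p_\infty^-$, the distribution $\pi$ exists if and only if $\varrho<1$, and then $\E_\pi B^r<\infty$ if and only if $\varrho q^r<1$.
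\end{restatable}

Without ties, $\varrho=0$, so the stationary mean stays bounded as $\eps\downarrow0$. Ties can have the opposite effect. In the next statement $p_\infty^+>0$, and the grid is started high enough that all $p_j^+$ are positive.

\begin{restatable}[Effect of tied votes]{corollary}{tiescor}\label{cor:ties}
Let the score be binary OOB accuracy and let $\eps<1/n$.
\begin{enumerate}
\item[(a)] Suppose that exactly one observation has a tied vote difference of positive variance. Then the original rule has a stationary distribution if and only if $q<8$. For $q=2$, the stationary mean is finite and the variance is infinite.
\item[(b)] For every $q>1$ there is a data set on which, for the majority-vote Random Forest, neither rule has a stationary distribution.
\end{enumerate}
\end{restatable}

These examples do not contradict the theorem of \citet{DL}, since its variance assumption fails for them.

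\section{Discussion}\label{sec:discussion}

The response of plateau search to its tolerance depends on what drives the score gaps. When Monte Carlo noise dominates, the ensemble size scales as $\eps^{-2}$ and follows $\Pi(\theta)$. When finite-ensemble bias dominates, it scales as $\eps^{-1}$. For label scores it eventually stops responding to $\eps$. An estimator that extrapolates from one tolerance to another should therefore identify the regime first.

In the noise-dominated regime, Theorem~\ref{thm:main}(b) gives a burn-in of $2\log_q(1/\eps)+O(1)$ trials. A long-run average of $B_t$ estimates $\kappa M_1\eps^{-2}$, so reading it as $B_*$ overstates $\kappa$.

Several restrictions remain. As in \citet{DL}, the other hyperparameters are held fixed. The constants are not optimized, and no experiments are reported. The uniform theorem is proved only for squared error; a version for accuracy that is uniform in $n$ is left open. The area under the ROC curve is covered by Theorem~\ref{thm:exist}, but it is not a label score in the above sense.

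\appendix
\section{Proofs}\label{app}

The letters $c$ and $C$ denote positive constants that may change from line to line, with the dependence allowed in the statement being proved. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. Two published inequalities are used.

\paragraph{Berry--Esseen bound \citep[Theorem 2.1]{SZ}.}
Let $X_1,X_2,\dots$ be finitely many independent variables, and let $\xi_k=\xi_k(X_k)\in\mathbb R^\nu$ be centered. Suppose $\Xi=\sum_k\xi_k$ has identity covariance. Let $D$ be an $\mathbb R^\nu$-valued function of the $X_k$, let $\Delta\ge|D|$, and let $\Delta^{(k)}$ be independent of $X_k$. On convex sets, the law of $\Xi+D$ differs from the standard Gaussian law by at most
\begin{equation}\label{eq:SZ}
259\sqrt\nu\sum_k\E|\xi_k|^3+2\,\E\bigl[|\Xi|\Delta\bigr]+2\sum_k\E\bigl[|\xi_k|\,|\Delta-\Delta^{(k)}|\bigr].
\end{equation}

\paragraph{Anti-concentration \citep[Theorem 8]{CW}.}
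If $G$ is a polynomial of degree at most two in a Gaussian vector and $\|G\|_2>0$, then, with an absolute constant,
\begin{equation}\label{eq:CW}
\Prob\bigl(|G|\le u\|G\|_2\bigr)\le C\sqrt u\qquad(u>0).
\end{equation}

\transprop*
\begin{proof}
Since $v\le K^4$, the case $j=0$ is trivial, and errors of order $1/T_j$ can be absorbed in the bound. Let $j\ge1$ and put
\[
A_L=\ell(\bar Z_B-\bar Z_L)/S_\infty,\qquad A_R=\ell(\bar Z_R-\bar Z_B)/S_\infty .
\]
The identity $\E\,\ell(\bar Z_T)\ell(\bar Z_{T'})=v/\max(T,T')$ gives $\E A_LA_R=0$ and
\[
s_L^2:=\E A_L^2=\frac v{S_\infty^2}\Bigl(\frac1L-\frac1B\Bigr),\qquad
s_R^2:=\E A_R^2=\frac v{S_\infty^2}\Bigl(\frac1B-\frac1R\Bigr).
\]
Both variances are of order $v/B$. Thus $\Xi=(A_L/s_L,A_R/s_R)$ has identity covariance, and $\Xi=\sum_{k\le R}\xi_k$ with $|\xi_k|\le C|\ell(Z_k)|/\sqrt{vB}$. As $\E|\ell(Z_k)|^3\le K^2v$,
\[
\E|\xi_k|^2\le C/B,\qquad \sum_k\E|\xi_k|^3\le C/\sqrt{vB}.
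\]

Let $N=(\|\bar Z_L\|^2+\|\bar Z_B\|^2+\|\bar Z_R\|^2)^{1/2}$. Expanding inner products gives $\E N^4\le C/B^2$. For a small $c$, the event $\{N\le c\}$ has probability $1-O(B^{-2})$, and on it $|S_B-S_\infty|\le CN\le|S_\infty|/2$. On this event, smoothness gives
\[
\Bigl(\frac{S_B-S_L}{s_LS_B},\frac{S_R-S_B}{s_RS_B}\Bigr)=\Xi+D,\qquad
|D|\le\Delta:=C\sqrt{B/v}\,N^2 .
\]
Set $D=0$ elsewhere. Obtain $\Delta^{(k)}$ from $\Delta$ by replacing $Z_k$ with $0$. This changes $N$ by at most $C/B$, so
\[
\|\Delta\|_2\le \frac{C}{\sqrt{vB}},\qquad
\|\Delta-\Delta^{(k)}\|_2\le C\sqrt{B/v}\,\Bigl(\frac{\|N\|_2}B+\frac1{B^2}\Bigr)\le\frac{C}{B\sqrt v}.
\]
By Cauchy--Schwarz, \eqref{eq:SZ} is at most $C/\sqrt{vB}$.

The events that the left test passes, that the right test passes, and that both pass correspond to two strips and a rectangle. Up to the stated error, their probabilities are therefore $F(\eps^2/s_L^2)$, $F(\eps^2/s_R^2)$, and the product of the two. Finally, $\eps^2/s_L^2=(x_j/q)(1+O(1/B))$ and $\eps^2/s_R^2=x_j(1+O(1/B))$, and $u\mapsto F(e^u)$ is Lipschitz. Inclusion--exclusion completes the proof.
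\end{proof}

\existthm*
\begin{proof}
With positive probability, all trees in a trial produce the same vector $W_k$. The three scores are then equal and both tests pass. Hence $p_j^->0$ for $j\ge1$, and $p_0^0>0$.

Under a stationary distribution, the flows across the edge $(j,j+1)$ agree, so $\pi_jp_j^+=\pi_{j+1}p_{j+1}^-$. This forces proportionality to the stated weights. Conversely, summable weights define a stationary distribution. The levels reachable from $0$ form an irreducible aperiodic class that carries $\pi$, which gives convergence.

If $S_T$ tends in probability to a nonzero constant, both tests pass with probability tending to one. Then $p_j^+/p_{j+1}^-\to0$. By the ratio test, the weights are summable even after multiplication by $T_j^r$.
\end{proof}

The next lemma transfers estimates from transition probabilities to stationary distributions. Extend the plateau chain to $\mathbb Z$ by setting $p_j^+=1$ for $j<0$; this does not change $\pi$.

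Consider a family of birth--death chains on $\mathbb Z$, each with a stationary distribution and a marked level $m$. The family is \emph{pushed right up to $m$} if, with constants common to the family,
\begin{itemize}
\item $p_j^+\ge c$ for all $j\le m$, and
\item for each $\eta>0$, at most $C_\eta$ levels $j\le m$ have $p_j^+<1-\eta$.
\end{itemize}
It is \emph{pushed left down to $m$} if the same holds for $p_j^-$ on $j\ge m$. It is \emph{confined at $m$} if both properties hold.

\begin{lemma}[Localization and stability]\label{lem:bd}
Let $A>1$.
\begin{enumerate}
\item[(a)] The bound $\pi_j\le C_AA^{-|i-j|}\pi_i$ holds for $j\le i\le m$ in a family pushed right up to $m$, and for $m\le i\le j$ in a family pushed left down to $m$.
\item[(b)] If two families are confined at $m$ and $|p_j^\pm-\tilde p_j^\pm|\le\delta q^{|j-m|/2}$ for all $j$, then
$\sum_jA^{|j-m|}|\pi_j-\tilde\pi_j|\le C_A\delta$.
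\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gamma_j=p_{j+1}^-/p_j^+$ for $j<m$ and $\gamma_j=p_{j-1}^+/p_j^-$ for $j>m$. By local balance, $\pi_j$ equals $\gamma_j$ times the mass of its neighbor toward $m$. On a side where the hypothesis holds, all $\gamma_j$ are at most $1/c$, and all but boundedly many are at most $1/A$. Any product of $l$ of them with distinct indices is thus at most $C_AA^{-l}$. This proves (a).

For (b), the lower bounds on the denominators give $|\gamma_j-\tilde\gamma_j|\le C\delta q^{|j-m|/2}$. The ratio $u_j=\pi_j/\pi_m$ is a product of $l=|j-m|$ factors $\gamma_i$. Exchange these for $\tilde\gamma_i$ one at a time, and apply the product bound with $2A\sqrt q$ in place of $A$. This gives
\[
|u_j-\tilde u_j|\le C_A\,l\,(2A\sqrt q)^{-l}\,\delta q^{l/2}=C_A\,\delta\, l\,(2A)^{-l}.
\]
Hence $\sum_jA^{|j-m|}|u_j-\tilde u_j|\le C_A\delta$. Both normalizing sums are at least one and differ by at most $C_A\delta$. Also $\sum_jA^{|j-m|}\tilde u_j\le C_A$ by (a). Normalization therefore preserves the bound.
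\end{proof}

\mainthm*
\begin{proof}
\emph{Part (a).} We have $1\le x_m<q$, so the Gaussian chains are confined at $m$ by \eqref{eq:Ptails}. Choose $j_0\ge1$ such that the error in Proposition~\ref{prop:trans} is at most $\frac12\min\{P^+(q),P^-(1)\}$ for $j\ge j_0$. For $0\le j<j_0$, the probability $p_j^+$ is nonincreasing in $\eps$ and not identically zero, hence bounded below for small $\eps$. Also $m\ge j_0$ for small $\eps$. Since the error tends to zero as $j\to\infty$, uniformly in $\eps$, the plateau chains are confined at $m$ too.

The bound $|p_j^\pm-P^\pm(x_j)|\le C(vT_0q^j)^{-1/2}$ extends trivially to $j<0$. Since $T_0q^m\asymp v\eps^{-2}$, the hypothesis of Lemma~\ref{lem:bd}(b) holds with
\begin{equation}\label{eq:delta}
\delta=C\eps/v .
\end{equation}
Taking $A>q^{|r|}$ proves the first estimate. For $j\ge0$,
\[
(\eps^2T_j/\kappa)^r=x_j^r\bigl(1+O(q^{-j})\bigr)=x_j^r+O(\eps^2x_j^{r-1}).
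\]
Summing against $\pi$ proves the second.

\emph{Part (b).} Let $\mathcal K$ be the transition operator on $L^2(\pi)$, and let $c_i=\pi_ip_i^+=\pi_{i+1}p_{i+1}^-$. By Lemma~\ref{lem:bd}(a), $\pi_m\ge c$, and $\pi_j\le C4^{-|i-j|}c_i$ for every edge $(i,i+1)$ between $j$ and $m$. Thus
\[
\sqrt{\pi_j}\,|f_j-f_m|\le C\sum_i2^{-|i-j|}\sqrt{c_i}\,|f_{i+1}-f_i|,
\]
and Young's convolution inequality gives
\begin{equation}\label{eq:hardy}
\sum_j\pi_j(f_j-f_m)^2\le C\sum_ic_i(f_{i+1}-f_i)^2=C\langle f,(I-\mathcal K)f\rangle .
\end{equation}
Proposition~\ref{prop:trans} gives $p_m^0\ge c$. Applying \eqref{eq:hardy} to $(-1)^jf_j$ therefore yields
\begin{equation}\label{eq:hardy2}
\sum_j\pi_jf_j^2\le C\Bigl(\sum_ic_i(f_{i+1}+f_i)^2+2\sum_i\pi_ip_i^0f_i^2\Bigr)=C\langle f,(I+\mathcal K)f\rangle .
\end{equation}
So $\mathcal K$ has norm at most $1-c$ on functions of mean zero. As $\pi_m\ge c$, the chain started at $m$ is within $Ce^{-ct}$ of $\pi$ after $t$ steps.

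It remains to control the hitting time $H$ of $m$ from $0$. Let $\mathcal K_0$ be the restriction of $\mathcal K$ to $\{0,\dots,m-1\}$, with eigenvalues $\lambda_i$. Inequalities \eqref{eq:hardy} and \eqref{eq:hardy2}, for functions vanishing on $j\ge m$, give $|\lambda_i|\le1-c_1$ with a constant $c_1\in(0,1)$. The matrix $\mathcal K_0$ is similar to a symmetric one with diagonal entries $p_j^0$ and off-diagonal entries $(p_j^+p_{j+1}^-)^{1/2}$. The trace norm is at most the sum of the absolute entries, so
\[
\sum_i|\lambda_i|\le3\sum_{j=0}^m\sqrt{1-p_j^+}\le C\sum_{j=0}^m\bigl(x_j^{1/4}+T_j^{-1/4}\bigr)\le C .
\]
For $z=1+c_1/2$, Cramer's rule gives
\[
\E z^H=zp_{m-1}^+\bigl[(I-z\mathcal K_0)^{-1}\bigr]_{0,m-1}
=\frac{z^m\prod_{j=0}^{m-1}p_j^+}{\prod_i(1-z\lambda_i)}\le Cz^m .
\]
Thus $\Prob(H>m+k/2)\le Ce^{-ck}$, and the strong Markov property gives the upper bound on $\mathrm{TV}(m+k)$. For the lower bound, $J_{m-k}\le m-k$, whereas $\sum_{j\le m-k}\pi_j\le Ce^{-ck}$ by Lemma~\ref{lem:bd}(a).

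\emph{Optimality.} Let $W_k$ be a fair Bernoulli variable, $\psi=\exp$, and $T_j=2^{j+1}$. The hypotheses hold. Each relative gap at level $j$ has the form $|e^u-1|$ with $u\in T_{j+1}^{-1}\mathbb Z$. On the interval $T_j^{-1/2}\le\eps\le2T_j^{-1/2}$, the probability $p_j^+$ is therefore a nonincreasing step function with $O(T_j^{1/2})$ jumps. By Proposition~\ref{prop:trans}, its total decrease is at least $c$ for large $j$. Some jump thus has size at least $c\eps$.

Since $p_{j+1}^-$ is nondecreasing in $\eps$ and at most one, the ratio $\pi_{j+1}/\pi_j=p_j^+/p_{j+1}^-$ jumps by at least as much. On this interval $\pi_j\ge c$ by (a), so $\pi$ jumps by at least $c\eps$ in $\ell^1$. As $\Pi(\theta)$ is continuous in $\eps$, the error is at least $c\eps$ on one side of the jump.
\end{proof}

\constprop*
\begin{proof}
Let $X=x_j$ with probability $\Pi_j(\theta)$. Summing the local balance relations gives $\E(P^+-P^-)(X)=0$.

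The function $F$ is strictly concave. The product $F(x/q)F(x)$ is the distribution function of $\max(qN_1^2,N_2^2)$ for independent standard normal $N_1,N_2$. In polar coordinates this variable is a scale mixture of exponential variables, so the product is concave. The drift $P^+-P^-$ equals $1-F(x)-F(x/q)F(x)$ or $1-F(x)-F(x/q)$. In both cases it is strictly convex and decreasing. Jensen's inequality gives $(P^+-P^-)(M_1)<0$, that is, $M_1>x_*$. The minimum over $\theta$ is attained, by continuity and periodicity.

Now let $h\le1$ and $U=\log(X/x_*)$. The root $x_*$ stays in a compact subset of $(0,\infty)$. Uniformly in $h$, the first four derivatives of $a$ and $b$ are bounded on $\mathbb R$, and $|a(u)|\ge c\min(|u|,1)$. If $u=\log(x_j/x_*)\ge0$, then
\[
\frac{\Pi_{j+1}}{\Pi_j}\le\frac{P^+(x_j)}{P^-(x_j)}\le1-|a(u)| .
\]
Likewise $\Pi_{j-1}/\Pi_j\le1-|a(u)|$ if $u\le0$. Hence $\Prob(|U|\ge\sqrt h+kh)\le(1-c\sqrt h)^k$ for $k\ge0$. It follows that $\E[|U|^ie^{2|U|}]=O(h^{i/2})$ for each fixed $i$, as $h\to0$.

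The chain moves $U$ by $0$ or $\pm h$. Stationarity of its first three moments gives
\[
\E a(U)=0,\qquad 2\,\E[Ua(U)]=-h\,\E b(U),\qquad \E[U^2a(U)]=-h\,\E[Ub(U)].
\]
Expand $a$ and $b$ at zero. The first identity gives $\E U=O(h)$. The third then gives $\E U^3=O(h^2)$, and the second gives $\E U^2=\tau^2+O(h^2)$. Returning to the first,
\[
\E U=-\frac{a''(0)}{2a'(0)}\tau^2+O(h^2).
\]
Finally, $\E e^U=1+\E U+\frac12\E U^2+O(h^2)$ and $\Var e^U=\tau^2+O(h^2)$, with $\tau^2\asymp h$.
\end{proof}

For squared error, a second-order expansion of the score is needed. Put $o_{ik}=I_{ik}/\rho-1$. After a linear change of coordinates, $Z_k=(e_{ik},o_{ik})_{i\le n}$, and all coordinates are bounded by $4$. For $z=(e_i,o_i)_{i\le n}$, define
\[
\|z\|^2=\frac1n\sum_i(e_i^2+o_i^2),\qquad
\ell(z)=\frac2n\sum_id_ie_i,\qquad
Q(z)=\frac1n\sum_i(e_i^2-2d_ie_io_i).
\]
Then $|\ell(z)|\le2\|z\|$, $\E\,\ell(Z_1)^2=v$, and $\E Q(Z_1)=\beta$. The symmetric bilinear form of $Q$ satisfies $|Q(z,z')|\le2\|z\|\|z'\|$.

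Let $\bar e_i$ and $\bar o_i$ be the coordinates of $\bar Z_T$. The OOB residual of observation $i$ is $d_i+\bar e_i/(1+\bar o_i)$ whenever $\bar o_i>-1$. Its square is
\[
d_i^2+2d_i\bar e_i+\bar e_i^2-2d_i\bar e_i\bar o_i+O(|\bar e_i|^3+|\bar o_i|^3).
\]
For $|\bar o_i|\le1/2$ this is Taylor's formula. For $|\bar o_i|>1/2$, including the default case, it holds because all terms are bounded. Minkowski's inequality and the moment bounds for averages of bounded scalar variables give
\begin{equation}\label{eq:expand}
S_T=S_\infty+\ell(\bar Z_T)+Q(\bar Z_T)+\mathcal R_T,\qquad
\|Q(\bar Z_T)\|_4\le \frac CT,\qquad \|\mathcal R_T\|_4\le \frac{C}{T^{3/2}},
\end{equation}
with absolute constants. Also $|\mathcal R_T|\le C\|\bar Z_T\|^2$, so the score is $K$-smooth with $K$ depending only on $s$.

\begin{lemma}[Test outcomes for squared error]\label{lem:mse}
Let $S_\infty,\beta\ge s$, let $B/L$ and $R/B$ lie in $[\sqrt q,q^2]$, and put $\omega_B=\sqrt{v/B}+1/B$. The following hold with constants depending only on $s$ and $q$, and in (c) also on $V$.
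\begin{enumerate}
\item[(a)] For $\eps\le1$, some test fails with probability at most $C\omega_B/\eps$.
\item[(b)] For $0<u\le1$ and $\eps\le u\omega_B$, some test passes with probability at most
\[
C\sqrt u+\frac{C}{u^3}\Bigl(\frac1{\sqrt B}+\frac{vB}{(1+\sqrt{vB})^3}\Bigr).
\]
\item[(c)] For each $V>0$ there is $c_V>0$ such that both tests fail with probability at least $c_V$ whenever $vB\le V$, $B\ge1/c_V$, and $\eps\le c_V\omega_B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\omega=\omega_B$.

(a) Both tests pass if the three scores are within $\eps s/4$ of $S_\infty$. By \eqref{eq:expand}, $\E|S_T-S_\infty|\le C\omega$ for $T=L,B,R$. Apply Markov's inequality.

(b) Let $(T,T')$ be $(L,B)$ or $(B,R)$, and put
\[
G=(\ell+Q)(\bar Z_T)-(\ell+Q)(\bar Z_{T'}).
\]
Let $G^*$ be the same polynomial in independent centered Gaussian vectors $Z_k^*$ with the covariance of $Z_k$. Its linear part has variance $v(1/T-1/T')$. Its quadratic part has mean $\beta(1/T-1/T')$ and is orthogonal to the linear part, by symmetry. So $\|G^*\|_2\ge c\omega$, and \eqref{eq:CW} gives $\Prob(|G^*|\le3u\omega)\le C\sqrt u$.

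Choose a smooth $g:\mathbb R\to[0,1]$ that equals one on $[-2u\omega,2u\omega]$, vanishes outside $[-3u\omega,3u\omega]$, and satisfies $|g^{(i)}|\le C(u\omega)^{-i}$ for $i\le3$. Replace $Z_k$ by $Z_k^*$ for one $k$ at a time. As a function of its $k$th argument $z$, the polynomial is $G_0+\Lambda(z)+\Theta(z)$, with $\Lambda$ linear and $\Theta$ quadratic, and
\[
|\Lambda(z)|\le\frac CB\bigl(|\ell(z)|+N\|z\|\bigr),\qquad |\Theta(z)|\le\frac{C\|z\|^2}{B^2}.
\]
Here $N$ is the sum of the norms of the two averages with the $k$th term set to zero. It is independent of $z$, and $\E N^4\le C/B^2$. For both $z=Z_k$ and $z=Z_k^*$, one has $\E|\ell(z)|^3\le Cv$ and $\E\|z\|^6\le C$. Therefore
\[
\E\Lambda^2\le C\omega^2/B,\qquad \E|\Lambda|^3\le C(vB^{-3}+B^{-9/2}),\qquad \E|\Theta|^3\le CB^{-6}.
\]
The expression $g(G_0)+g'(G_0)(\Lambda+\Theta)+\frac12g''(G_0)\Lambda^2$ has degree two in $z$, so its expectation is the same for both choices. It differs from $g(G_0+\Lambda+\Theta)$ by at most
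\[
C(u\omega)^{-2}\bigl(|\Lambda\Theta|+\Theta^2\bigr)+C(u\omega)^{-3}\bigl(|\Lambda|^3+|\Theta|^3\bigr).
\]
Summing over $k\le T'$ and using $B\omega=1+\sqrt{vB}$ gives
\[
|\E g(G)-\E g(G^*)|\le\frac C{u^3}\Bigl(\frac{B^{-3/2}}{\omega}+\frac{vB^{-2}+B^{-7/2}}{\omega^3}\Bigr)
\le\frac C{u^3}\Bigl(\frac1{\sqrt B}+\frac{vB}{(1+\sqrt{vB})^3}\Bigr).
\]
Since $0\le S_B\le1$, a pass implies $|S_T-S_{T'}|\le u\omega$. Then either $|G|\le2u\omega$ or $|\mathcal R_T-\mathcal R_{T'}|>u\omega$. The last event has probability at most $C/(u\sqrt B)$. This proves (b).

(c) Now $\omega\asymp1/B$. Since $\E\,\ell(\bar Z_T)^4\le(3v^2T^2+CvT)/T^4$, the gaps $D_L=S_L-S_B$ and $D_R=S_B-S_R$ have $L^4$ norms at most $C/B$. Define the centered variables
\[
U_T=\ell(\bar Z_T)+\frac1{T(T-1)}\sum_{k\ne l\le T}Q(Z_k,Z_l).
\]
For $2\le T\le T'$, direct expansion gives
\[
\E U_TU_{T'}=\frac v{T'}+\frac{2\,\E Q(Z_1,Z_2)^2}{T'(T'-1)}.
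\]
This depends only on $T'$, so $\E(U_L-U_B)(U_B-U_R)=0$. Separating the diagonal terms of $Q(\bar Z_T)$ in \eqref{eq:expand} shows that $\|S_T-S_\infty-\beta/T-U_T\|_2\le CT^{-3/2}$. Hence, for large $B$,
\[
\E D_LD_R=\beta^2\Bigl(\frac1L-\frac1B\Bigr)\Bigl(\frac1B-\frac1R\Bigr)+O(B^{-5/2})\ge \frac c{B^2}.
\]
Let $\mathcal E=\{\min(|D_L|,|D_R|)>\eta/B\}$. H\"older's inequality gives
\[
\frac c{B^2}\le\frac\eta B\,\E\bigl(|D_L|+|D_R|\bigr)+\|D_L\|_4\|D_R\|_4\sqrt{\Prob(\mathcal E)}
\le\frac C{B^2}\Bigl(\eta+\sqrt{\Prob(\mathcal E)}\Bigr).
\]
For a small fixed $\eta$, this yields $\Prob(\mathcal E)\ge c$. Both tests fail on $\mathcal E$ if $\eps\le\eta/B$.
\end{proof}

\msethm*
\begin{proof}
The stationary distribution exists by Theorem~\ref{thm:exist}. Take $T_{\min}$ large enough that all consecutive grid ratios lie in $[\sqrt q,q^2]$. The ratios $\omega_{T_{j+1}}/\omega_{T_j}$ then lie in $[q^{-2},q^{-1/4}]$.

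(a) Choose $u_0$ so that the first term in Lemma~\ref{lem:mse}(b) is at most $1/4$. Choose $V$, and enlarge $T_{\min}$, so that the second term is at most $1/4$ for $u=u_0$, $vB>V$, and $B\ge T_{\min}$. Require also $T_{\min}\ge1/c_V$, and put $u_1=\min(u_0,c_V)$. Two failures cause a right shift under either rule. Parts (b) and (c) of the lemma therefore give
\[
p_j^+\ge\min(1/2,c_V)\qquad\text{whenever }\eps\le u_1\omega_{T_j}.
\]
Let $m_-$ be the last level satisfying this condition. It exists if $\eps\le u_1/T_0$.

Given $\eta>0$, choose $u$ so that the first term in Lemma~\ref{lem:mse}(b) is at most $\eta/2$. A level $0\le j\le m_-$ can have $p_j^+<1-\eta$ only in three cases: $\eps/u_1\le\omega_{T_j}<\eps/u$; or $T_j\le C_\eta$; or $1/C_\eta\le vT_j\le C_\eta$. Each case covers boundedly many levels. So the chains are pushed right up to $m_-$, uniformly over all problems and tolerances.

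By Lemma~\ref{lem:mse}(a), they are pushed left down to the first level $m_+$ at which $C\omega_{T_j}/\eps\le1/2$. For small $\eps_0$ we have $m_+\ge1$. At both levels $m_\pm$ one has $\omega_{T_j}\asymp\eps$, which is equivalent to $T_j\asymp B_\circ$. Lemma~\ref{lem:bd}(a), applied on both sides, gives $\E_\pi(B/B_\circ)^r\le C_r$ for all real $r$. The lower bounds follow from $\E_\pi B^r\,\E_\pi B^{-r}\ge1$.

(b) It suffices to treat $\eps\le c_0v$ for a small constant $c_0$. Let $m=\lceil\log_q(1/\theta)\rceil$, so that $vT_0q^m\asymp(v/\eps)^2$. Choose $V'$ such that the error in Proposition~\ref{prop:trans} is at most $\frac12\min\{P^+(q),P^-(1)\}$ when $vT_j>V'$. For small $c_0$, we have $m\ge1$ and $vT_m>V'$. Moreover, every level with $vT_j\le V'$ satisfies $\omega_{T_j}\ge v/V'\ge\eps/u_1$, and so is at most $m_-$.

The confinement conditions hold on these low levels by the proof of (a). On the remaining levels they follow from Proposition~\ref{prop:trans} and \eqref{eq:Ptails}, because the error decreases geometrically there. Hence the chains are uniformly confined at $m$. Lemma~\ref{lem:bd}(b) applies with \eqref{eq:delta}, whose constant depends only on $K$ and the grid.
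\end{proof}

\labelthm*
\begin{proof}
The score takes finitely many values. For small $\eps$, a test therefore passes exactly when its two scores are equal. This proves the first claim.

Let $\mathcal V$ be the span of the values of $Z_1$; the case $\mathcal V=\{0\}$ is trivial. The triple $(Y(1/q),Y(1),Y(q))$ has a positive density on $\mathcal V^3$. With positive probability, its three points lie in one open cell cut out by the tied forms that do not vanish on $\mathcal V$. The three scores then agree, so $p_\infty^->0$.

By Chebyshev's inequality, the untied forms have their limiting signs at $L$, $B$, and $R$, except with probability $O(1/B)$. For a tied form, $\sgn g_i(\bar W_T)=\sgn g_i(\sum_{k\le T}Z_k)$. Consider the sums of $Z_k$ over the three blocks $(0,L]$, $(L,B]$, and $(B,R]$. Each of the finitely many joint sign patterns is a convex set in these block sums. After standardization in $\mathcal V^3$, the bound \eqref{eq:SZ} with $D=0$ shows that the law of the pattern is within $O(B^{-1/2})$ of that for $(Y(L),Y(B),Y(R))$.

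By scaling, the times may be divided by $B$. Replacing $L/B$ and $R/B$ by $1/q$ and $q$ multiplies the covariances of the three independent increments by $1+O(1/B)$, which costs $O(1/B)$ in total variation. Thus $p_j^\pm=p_\infty^\pm+O(T_j^{-1/2})$.

If some $p_j^+$ vanishes, the weights in Theorem~\ref{thm:exist} vanish beyond $j$. Otherwise their successive ratios are positive and equal $\varrho+O(q^{-j/2})$. For $\varrho>0$, the errors are summable, so the weights are asymptotic to a positive multiple of $\varrho^j$. For $\varrho=0$, they decay faster than any geometric sequence. Both criteria follow.
\end{proof}

\tiescor*
\begin{proof}
Since $\eps<1/n$, a test passes exactly when the two accuracies are equal.

(a) In the limit, a test fails when a scalar Brownian motion has different signs at the two times involved. At times $t<t'$ this has probability $\pi^{-1}\arccos\sqrt{t/t'}$. Put $\alpha=\arccos q^{-1/2}$ and $\alpha'=\arccos q^{-1}$. Each test fails with probability $\alpha/\pi$, and exactly one fails with probability $\alpha'/\pi$. Hence
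\[
p_\infty^+=\frac\alpha\pi,\qquad p_\infty^-=1-\frac\alpha\pi-\frac{\alpha'}{2\pi}.
\]
So $\varrho<1$ if and only if $4\alpha+\alpha'<2\pi$. The left side increases strictly with $q$. At $q=8$, we have $\cos4\alpha=8q^{-2}-8q^{-1}+1=1/8=\cos\alpha'$ and $\pi<4\alpha<2\pi$, so equality holds. At $q=2$, $\varrho=3/7$, and $2\varrho<1<4\varrho$.

(b) Take $n=2k+1$ observations with identical features, $k+1$ of them labeled $1$ and $k$ labeled $0$. Each tree is a single leaf and votes for its bootstrap majority. Code this vote as $\zeta=\pm1$. The vote difference of observation $i$ is $I_i\zeta$, where $I_i$ is its OOB indicator. By symmetry it is tied if $y_i=1$, since the other observations are then balanced. It is untied if $y_i=0$.

The $k+1$ tied differences have variance $(1-1/n)^n$ and pairwise covariance $(1-2/n)^n$. Their correlation $\rho_n$ tends to $1/e$. Up to a common scale, the associated Brownian motions are $\sqrt{\rho_n}\,Y_0(t)+\sqrt{1-\rho_n}\,Y_i(t)$, with $Y_0,Y_1,\dots$ independent and standard. By the law of large numbers, conditionally on $Y_0$,
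\[
S^*(t)\longrightarrow\frac12\,\Phi\Bigl(\frac{Y_0(t)}{\sqrt{(e-1)t}}\Bigr)
\]
in probability as $n\to\infty$. The limits at $t=1/q,1,q$ are almost surely distinct. For large $n$, both tests therefore fail with limiting probability above $1/2$. Then $\varrho>1$ for both rules, and Theorem~\ref{thm:label} applies.
\end{proof}

\end{document}
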